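# The weakest resonant coupling that sustains a stationary clustered chimera

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two populations of phase oscillators with frequency ratio $k:1$ can form chimera states, in which the slow population is clustered and the fast one is not synchronized. We determine how weak the coupling between the populations can be in a linearly stable stationary state of this kind. We use the unmodified model of Terada and Aoyagi, with identical oscillators in each population and the fast population on the Ott–Antonsen manifold. For large $k$ and a phase lag $\pi/3\le\alpha<\pi/2$ with $c=\cos\alpha\ge k^{-2}$, the threshold ratio of inter- to intra-population coupling is of order
$$k^{-3/2}+c^{1/2}k^{-3/4}+c\,k^{-1/2}.$$
When also $kc\to0$, we obtain its exact asymptotic value. The lower bound holds for any number of clusters, each with at least two members, and two clusters attain it. In contrast, such states of the known reduced model require a ratio above $1/5$ for every $k\ge2$. We also give a bound for time-dependent chimeras, which depends on the population size.

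## I. Introduction

Interacting rhythms often have very different periods. When the ratio of their frequencies is near an integer $k$, phase reduction gives a resonant interaction that depends on $\theta^{\rm fast}-k\theta^{\rm slow}$. This interaction is carried by a high harmonic, so it is typically weaker than the interaction between similar oscillators. It is therefore natural to ask how much resonant coupling a collective state needs.

A notable collective state is the chimera, in which one population is coherent and the other is not [1]. Terada and Aoyagi [2] found chimeras in two populations at resonance $k:1$. To apply the Ott–Antonsen ansatz [3], they replaced the first harmonic in the coupling among slow oscillators by the $k$th harmonic. Their reduced model has clustered chimeras when the inter-population coupling is comparatively strong. In their simulations, the original model had qualitatively similar order parameters, but its slow population formed only one cluster.

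Several other works are close to ours. Lück and Pikovsky [4] found partial synchrony at resonance $2:1$ without intra-population coupling. Komarov and Pikovsky [5] included that coupling and constructed many rotating states at resonance $2:1$ by multibranch entrainment [6], testing their stability numerically. We borrow from [5,6] the idea that the occupation of the branches is a free parameter. Exact reductions exist for a single higher harmonic [7], and an approximate reduction for several harmonics was proposed recently [8]. To our knowledge, the least coupling needed for a stable chimera at resonance $k:1$ has not been determined.

In this study, we show that clustering lowers this coupling by a factor that is unbounded in $k$, and we find the limit of the improvement. The mechanism is as follows. The phase lag shifts the frequency of a single slow cluster far from resonance. If the slow population splits into two nearly opposite clusters, with Kuramoto order parameter of size $k^{-1/2}$, resonance is restored. Such a splitting is unstable in an isolated population [9], but here the instability is weak and the $k$th harmonic can suppress it.

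Section II defines the model and the threshold. Section III derives the stationary equations and their linearization. The lower bound is proved in Sec. IV, and matching states are constructed in Sec. V. Section VI compares the result with the reduced model, Sec. VII treats time-dependent states, and Sec. VIII concludes.

## II. Model equations and threshold

We take the original $k:1$ model of Ref. [2], with $k\ge2$ and frequency width $D=0$. Its coupling strengths are $\mu=(1+A)/2$ within a population and $\nu=(1-A)/2$ between the populations. We measure time in units of $1/\mu$ and put
$$\varepsilon=\nu/\mu>0,\qquad c=\cos\alpha,\qquad \sigma=\sin\alpha .$$
Throughout, $\pi/3\le\alpha<\pi/2$. This range includes the value $\pi/2-0.05$ used in [2].

The fast population is a continuum on its invariant Ott–Antonsen manifold, with order parameter $z$. No ansatz is made for the $N$ slow oscillators. Let $\langle\cdot\rangle$ be the average over them, and let $Z_n=\langle e^{in\theta}\rangle$. After the natural frequencies are removed, the model reads
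$$\dot\theta_j=\operatorname{Im}\!\big(e^{-i\alpha}Z_1e^{-i\theta_j}\big)+\varepsilon\operatorname{Im}\!\big(e^{-i\alpha}z\,e^{-ik\theta_j}\big),\tag{1}$$
$$\dot z=\tfrac12\big(H-\bar Hz^2\big),\qquad H=e^{-i\alpha}(z+\varepsilon Z_k).\tag{2}$$

A *stationary clustered chimera* is a solution with $\dot\theta_j=\Omega/k$, $\dot z=i\Omega z$ and $|z|<1$, where $\Omega$ is constant and every slow phase is shared by at least two oscillators. It is *stable* if the linearization of (1)–(2) in the rotating frame has a simple zero eigenvalue, due to rotation, and all other eigenvalues have negative real part. As in [1], perturbations of the fast population are taken within the Ott–Antonsen manifold. We call these states stable chimeras for short.

Let $\varepsilon_c(k,\alpha)$ be the infimum of the $\varepsilon$ for which a stable chimera exists for some $N$.

**Theorem 1.** *There are absolute constants $C$ and $k_0$ such that, for $k\ge k_0$ and $k^{-2}\le c\le1/2$,*
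$$C^{-1}\Phi\le\varepsilon_c\le C\Phi,\qquad \Phi=k^{-3/2}+c^{1/2}k^{-3/4}+c\,k^{-1/2}.\tag{3}$$
*If $k\to\infty$ with $c\ge k^{-2}$ and $kc\to0$, then $\varepsilon_c/\varepsilon_*\to1$, where*
$$\varepsilon_*=k^{-3/2}\max\Big\{1,\ \tfrac12\sqrt{1+\sqrt{1+8c^2k^3}}\Big\}.\tag{4}$$
*Both upper bounds are achieved by two-cluster chimeras, which exist for all sufficiently large $N$.*

Below, $C$ denotes constants that may change from line to line, and $\asymp$ means equality up to positive constant factors. The constants are absolute unless stated otherwise.

## III. Stationary states and their linearization

### A. Stationary equations

Rotate a stationary state so that $z=s\in[0,1)$, and define
$$r=|Z_1|,\quad G=k\varepsilon s,\quad x_j=k\theta_j+\alpha,\quad a_j-ib_j=e^{-i\alpha}Z_1e^{-i\theta_j}.$$
Then $a_j^2+b_j^2=r^2$, $\langle a\rangle=cr^2$ and $\langle b\rangle=\sigma r^2$.

Moving two members of a cluster in opposite directions leaves the order parameters unchanged to first order. This perturbation has eigenvalue $-g_j$, so stability requires
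$$g_j:=a_j+G\cos x_j>0\quad\text{for all }j.\tag{5}$$

A stable chimera has $s>0$. Indeed, if $s=0$, all $b_j$ are equal and all $a_j$ are positive, so there is only one cluster. Then $|Z_k|=1$, and (2) gives $\dot z\ne0$.

By (2), $H$ is purely imaginary. We write $H=-i(\sigma+\delta)s$, which defines the detuning $\delta$ and gives $\Omega=-(1+s^2)(\sigma+\delta)/2$. The stationary equations are then equivalent to
$$Ge^{-2i\alpha}\langle e^{ix}\rangle=-ks^2(c+i\delta),\tag{6}$$
$$kb_j+G\sin x_j=\tfrac12(1+s^2)(\sigma+\delta)\quad\text{for all }j.\tag{7}$$
Averaging (7), we obtain
$$k\sigma r^2+G\langle\sin x\rangle=\tfrac12(1+s^2)(\sigma+\delta).\tag{8}$$
Put $\rho=|c+i\delta|\ge c$. Equation (6) gives $s\rho\le\varepsilon$ and
$$G\langle\cos x\rangle=kcs^2(1-2c^2+2\sigma\delta),\qquad G\langle\sin x\rangle=ks^2\big[(1-2c^2)\delta-2c^2\sigma\big].\tag{9}$$

### B. Linearization

Perturb $\theta_j$ by $\xi_j/\sqrt k$ and $z$ by $u+iv$. Let $R_\vartheta$ be the rotation matrix with angle $\vartheta$, and put
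$$w=\binom uv,\quad e_j=\binom{\cos\theta_j}{\sin\theta_j},\quad n_j=\binom{-\sin x_j}{\cos x_j},\quad m=\langle e\xi\rangle,\quad\kappa=\sqrt k\,\varepsilon .$$
The linearization $L$ in the rotating frame is
$$\dot\xi_j=-g_j\xi_j+e_j^TR_{-\alpha}m+\kappa\,n_j^Tw,\tag{10}$$
$$\dot w=\tfrac12S\Big[\Lambda w+\kappa R_{-2\alpha}\langle n\xi\rangle-q\binom0u\Big],\tag{11}$$
where
$$S=\begin{pmatrix}1-s^2&0\\0&1+s^2\end{pmatrix},\quad\Lambda=\begin{pmatrix}c&-\delta\\ \delta&c\end{pmatrix},\quad q=\frac{2(\sigma+\delta)s^2}{1+s^2}.$$
We use the squared norm $\langle|\xi|^2\rangle+|w|^2$. Define $(K\xi)_j=e_j^TR_{-\alpha}m$. The Hermitian part of $K$ has quadratic form $c|m|^2$ and norm at most $c$.

### C. Two clusters

Consider two clusters with masses $p_\pm=(1\pm d)/2$ and separation $\theta_+-\theta_-=2\gamma$. Then
$$a_\pm=p_\pm c+p_\mp\cos(\alpha\pm2\gamma),\qquad b_\pm=p_\pm\sigma+p_\mp\sin(\alpha\pm2\gamma),$$
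$$r^2=\cos^2\gamma+d^2\sin^2\gamma,\qquad b_+-b_-=2d\sigma\sin^2\gamma+c\sin2\gamma.\tag{12}$$
With $x_\pm=k\theta_\pm-\arg z+\alpha$ and $s=|z|$, the dynamics are
$$\begin{aligned}\dot x_\pm&=-kb_\pm-k\varepsilon s\sin x_\pm+\frac{1+s^2}2\Big[\sigma-\frac\varepsilon s\langle\sin(x-2\alpha)\rangle\Big],\\ \dot s&=\frac{1-s^2}2\big[cs+\varepsilon\langle\cos(x-2\alpha)\rangle\big],\end{aligned}\tag{13}$$
where locally $2\gamma=(x_+-x_-)/k+\text{const}$.

We may allow real masses. Suppose that an equilibrium of (13) has $0<s<1$, $g_\pm>0$ and three eigenvalues with negative real part. By the implicit function theorem, these properties persist when $p_\pm$ are replaced by nearby multiples of $1/N$. The full spectrum consists of zero, these three eigenvalues and $-g_\pm$. We therefore obtain a stable chimera for all large $N$, at the same $\varepsilon$.

### D. Clusters with a common resonant phase

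Suppose that all $x_j$ equal one value $x$ modulo $2\pi$, for any number of clusters. By (7), every $b_j$ equals $\sigma r^2$. The rigid rotations of the slow configuration then form an invariant set. On this set, $(x,s)$ obeys the planar system obtained from (13) by putting $x_\pm=x$ and $b_\pm=\sigma r^2$.

Write $g=G\cos x$. Using (6), the planar Jacobian is
$$\begin{pmatrix}-g+\frac12(1+s^2)c&\ -k\varepsilon\sin x+\sigma s-\frac{\delta(1-s^2)}{2s}\\[2pt] \frac12(1-s^2)s\delta&\frac12(1-s^2)c\end{pmatrix}.$$
Its trace is $c-g$ and its determinant is $(1-s^2)\Delta/2$, where
$$\Delta=G(\delta\sin x-c\cos x)-\sigma\delta s^2+\tfrac12(1+s^2)c^2+\tfrac12(1-s^2)\delta^2.\tag{14}$$
The eigenvalues transverse to the invariant set are eigenvalues of $K-\operatorname{diag}(a_j)-g$, so their real parts are at most $c+r-g$. Hence the state is stable if
$$g>c+r\quad\text{and}\quad\Delta>0.\tag{15}$$

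## IV. Results: Lower bound on the coupling

The first lemma gives the force needed to hold a split population together.

**Lemma 1.** *Every stable chimera satisfies $r(1-r)\le(1+2/k)G$.*

*Proof.* Choose $j$ with $a_j\le\langle a\rangle=cr^2$. By (5), $a_j>-G$, so $|a_j|\le cr^2+G$. By (7) and (8), $|b_j|\le\sigma r^2+2G/k$. Hence $r=|a_j-ib_j|\le r^2+G+2G/k$. ∎

The second lemma locates an eigenvalue, uniformly in $N$.

**Lemma 2.** *There is an absolute constant $\eta_0>0$ with the following property. If $\ell\ge c$ and*
$$r+G+\kappa+(1+\rho)s^2\le\eta_0\ell,$$
*then $L$ has an eigenvalue within $\ell/4$ of $(c+i\delta)/2$.*

*Proof.* Write $L=L_0+E$ with $L_0=K\oplus\frac12\Lambda$. Equations (10)–(11) give $\|E\|\le C\eta_0\ell$.

The operator $K$ maps into the span of the vectors $(\cos\theta_j)$ and $(\sin\theta_j)$, and vanishes on its orthogonal complement. Thus $L_0$ is an orthogonal sum of blocks of size at most two. It has at most five distinct eigenvalues, one of which is $(c+i\delta)/2$. Each block has a Hermitian part of norm at most $c$, so the off-diagonal entry of its Schur form has modulus at most $2c$.

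Consider the six circles centered at $(c+i\delta)/2$ with radii $\ell/24,2\ell/24,\dots,6\ell/24$. One of them stays at distance at least $\ell/48$ from the spectrum of $L_0$. On that circle, the resolvent of $L_0$ has norm at most $48/\ell+2c(48/\ell)^2\le C/\ell$. If $\eta_0$ is small, no eigenvalue of $L_0+tE$ meets the circle for $0\le t\le1$. The number of enclosed eigenvalues is therefore constant and positive. ∎

The third lemma shows that a stable chimera at weak coupling must be close to resonance.

**Lemma 3.** *There is an absolute constant $\eta_1>0$ such that, if $1/k$, $k\varepsilon^2$ and $\varepsilon^2/c$ are at most $\eta_1$, every stable chimera has $|\delta|\le1/4$.*

*Proof.* Suppose $|\delta|>1/4$, so that $\rho>1/4$. In this proof, $o(\cdot)$ refers to $\eta_1\to0$ and is uniform in everything else. From $s\le\varepsilon/\rho$ we obtain
$$(1+\rho)s^2\le20\varepsilon^2,\qquad G\le4k\varepsilon^2 .$$
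In particular, $q=o(c)$. Equation (8) gives $kr^2\le C\rho$, so $r=o(\rho)$ and $\max_j|g_j|=o(\rho)$. By (9),
$$\langle g\rangle=c\big[r^2+ks^2(1-2c^2+2\sigma\delta)\big]=o(c\rho^2).\tag{16}$$

Lemma 2 with $\ell=\rho$ gives an eigenvalue $\lambda$ with $|\lambda|\ge\rho/4$. Let $(\xi,w)$ be a corresponding complex eigenvector, and put $Q=|m|^2+|w|^2$. Solving (10) for $\xi_j$ gives
$$\max_j|\xi_j|^2\le CQ/\rho^2.\tag{17}$$
In particular, $Q>0$.

Now pair (10) with $\xi$ and (11) with $2S^{-1}w$. Since $I+R_{-2\alpha}=2cR_{-\alpha}$,
$$\begin{aligned}\operatorname{Re}\lambda\,\big[\langle|\xi|^2\rangle+2w^*S^{-1}w\big]={}&cQ-\langle g|\xi|^2\rangle\\&+2c\kappa\operatorname{Re}\big(w^*R_{-\alpha}\langle n\xi\rangle\big)-q\operatorname{Re}(\bar vu).\end{aligned}$$
All $g_j$ are positive, so (16) and (17) give $\langle g|\xi|^2\rangle=o(c)Q$. The last two terms are also $o(c)Q$. Therefore $\operatorname{Re}\lambda>0$, contrary to stability. ∎

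*Proof of the lower bound in (3).* Suppose a stable chimera has $\varepsilon\le\eta\Phi$, where $\eta$ is a small absolute constant. We have $k\Phi^2\le9$, and $c\ge k^{-2}$ gives $\Phi^2\le9c/k$. Lemma 3 therefore applies, and the right side of (8) lies in $[0.3,1.25]$.

If $G\le1/10$, Eq. (8) gives $r\asymp k^{-1/2}$, and Lemma 1 gives $r\le2G$ for large $k$. Whether or not $G\le1/10$, it follows that
$$G\ge C^{-1}k^{-1/2}.\tag{18}$$
On the other hand, $s\le\min(1,\varepsilon/c)$ gives $G\le\min(k\varepsilon,k\varepsilon^2/c)$. Hence
$$\varepsilon\ge C^{-1}\big(k^{-3/2}+c^{1/2}k^{-3/4}\big).$$
For $c\le k^{-1/2}$, this contradicts $\varepsilon\le\eta\Phi$ when $\eta$ is small.

For $c>k^{-1/2}$, we have $\Phi\le3ck^{-1/2}$. Consequently,
$$\kappa\le3\eta c,\qquad G\le9\eta^2c,\qquad s^2\le9\eta^2c,\qquad r\le2G,\qquad\rho\le1 .$$
Lemma 2 with $\ell=c$ gives an eigenvalue with real part at least $c/4$. This is again a contradiction. ∎

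*Proof of the lower bound in (4).* Put
$$B(s)=\sqrt{\frac{1+s^2}{2k}}.$$
The function $B(s)/s$ is decreasing. Solving $kcs^2=B(s)$ shows that
$$\varepsilon_*=\min_{0<s\le1}\max\Big\{cs,\frac{B(s)}{ks}\Big\}.\tag{19}$$

Consider stable chimeras with $\varepsilon\le\varepsilon_*$, in the limit specified in Theorem 1. Since $\varepsilon_*^2\asymp k^{-3}+ck^{-3/2}$, Lemma 3 applies, and (18) holds as before. Thus
$$|\delta|\le\varepsilon/s=k\varepsilon^2/G\le C(k^{-3/2}+c)\to0.$$
If $G\ge k^{-1/2}$, then $G\ge B(s)$. Otherwise, (8) gives $r=(1+o(1))B(s)$, and Lemma 1 gives $G\ge(1-o(1))B(s)$. Since $\varepsilon=G/(ks)$ and $\varepsilon\ge cs$, Eq. (19) yields $\varepsilon\ge(1-o(1))\varepsilon_*$. ∎

## V. Results: Optimal two-cluster chimera states

We use two constructions, whose ranges overlap.

### A. The range $c\ge k^{-5/4}$

Take $\gamma\in(\pi/k)\mathbb Z$ slightly below $\pi/2$, and put $d=-(c/\sigma)\cot\gamma$. The clusters then have a common resonant phase $x$. By (12), $b_+=b_-$ and $r=\cos\gamma/\sigma$. Set
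$$\omega=\tfrac32\big(\alpha-\tfrac\pi4\big),\qquad\delta=-c\tan\omega,\qquad x=2\alpha-\omega-\pi,\qquad\varepsilon=s\rho .$$
Then (6) holds, with $\rho=c/\cos\omega\asymp c$ and $G=k\rho s^2$. We also have $-11\pi/24\le x<-3\pi/8$. Since $0<\omega<\alpha$, we have $\delta<0$ and $0<\sigma+\delta<1$. Moreover,
$$\delta\sin x-c\cos x=-\rho\cos(\alpha+\pi/4)>0 .$$
Every term in (14) is therefore positive for $0<s<1$.

The remaining stationary equation is (8), which becomes
$$\frac{k\cos^2\gamma}\sigma=\frac{\sigma+\delta}2+G\Big(|\sin x|+\frac{\sigma+\delta}{2k\rho}\Big).\tag{20}$$
Let $G_0=M(c+k^{-1/2})$, where $M\ge1$ will be fixed below. For large $k$, we have $G_0/(k\rho)\le2Mk^{-1/4}<1$, and the right side of (20) at $G=G_0$ is at most $1+M$. Let $\gamma_0\in(0,\pi/2)$ be the corresponding real solution.

Round $\gamma_0$ down to a point $\gamma$ of $(\pi/k)\mathbb Z$, and define $G$ by (20). Rounding increases $k\cos^2\gamma$ by at most $2\pi\cos\gamma$. Hence
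$$r\le C\sqrt{M/k},\qquad G_0\le G\le G_0+C\sqrt{M/k},$$
with $C$ independent of $M$.

Fix an absolute $M$ so large that $G_0\cos(11\pi/24)>c+r$. For large $k$, we have $|d|<1$ and $s^2=G/(k\rho)<1$. Condition (15) holds, so the state is stable. Its coupling satisfies
$$\varepsilon^2=\rho G/k\le C\big(c^2k^{-1}+ck^{-3/2}\big)\le C\Phi^2 .$$

### B. The range $c\ge k^{-2}$, $kc\to0$

Here the two clusters have different resonant phases. Fix $0<\tau<1/10$. Constants in this subsection may depend on $\tau$.

Let $s_*$ be the minimizer in (19). Then $\varepsilon_*=B(s_*)/(ks_*)$ and $kcs_*^2\le B(s_*)$. Put
$$s_0=(1-\tau)s_*,\qquad B_0=B(s_0),\qquad g_0=kcs_0^2,\qquad\beta=c+k^{-3/2}.$$
We have $g_0\le(1-\tau)B_0$ and $g_0\asymp\min(kc,k^{-1/2})$. The assumptions on $c$ give
$$k\beta\to0,\qquad\beta=O(g_0k^{-1/2}),\qquad s_0^2\asymp\frac1{\beta k^{3/2}}\gg k^{-1/2}.\tag{21}$$

*Existence.* Define $h\in(0,\pi/2)$ by
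$$\cos^2h=\frac{g_0+\tau B_0}{(1+2\tau)B_0}.$$
Both $\cos h$ and $\sin h$ are bounded away from zero. Choose $\gamma\in(h+\pi\mathbb Z)/k$ near $\pi/2$ with $\cos\gamma=B_0+O(1/k)$. Put $a=\sigma\sin\gamma\cos\gamma=B_0+O(1/k)$.

For a parameter $g\in[(1-\tau)g_0,(1+\tau)g_0]$, define $G>0$, $\chi$ and $x_\pm$ by
$$Ge^{i\chi}=\frac g{\cos h}-i\,\frac{a-(1-\tau)g}{\sin h},\qquad x_\pm=\chi\pm h.\tag{22}$$
Then $x_+-x_-\equiv2k\gamma\pmod{2\pi}$, as required. Since $a-(1-\tau)g\asymp k^{-1/2}$, we have $G\asymp k^{-1/2}$ and
$$G\cos x_+=a+\tau g,\qquad G\cos x_-=-a+(2-\tau)g,\qquad-G\sin2\chi\asymp g.\tag{23}$$

We now solve the stationary equations in turn.

1. By (12), the difference of the two equations (7) is linear in $d$. It determines $d=O(k^{-3/2})$.
2. The real part of (6) determines $kcs^2=g+O(\beta G)=g(1+O(1/k))$. In particular, $s>0$ and $s$ is bounded away from $1$.
3. We put $\varepsilon=G/(ks)$, so that $\varepsilon/s=O(\beta)$. The imaginary part of (6) determines $\delta=O(\beta)$.

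These quantities are continuous in $g$. Only (8) remains, and the difference of its two sides is
$$\tfrac12(s_0^2-s^2)+O(k^{-1/2}).$$
By (21), this difference changes sign on the interval of $g$. At a zero, $s/s_0\to1$ and $g/g_0\to1$. Equation (22) then gives
$$G^2=(1+o(1))(1+2\tau)B_0\Big[\frac{g_0^2}{g_0+\tau B_0}+\frac{(B_0-g_0+\tau g_0)^2}{B_0-g_0+\tau B_0}\Big].$$
The bracket is at most $B_0+\tau g_0\le(1+2\tau)B_0$. Therefore
$$\varepsilon\le(1+o(1))\,\frac{1+2\tau}{1-\tau}\,\varepsilon_*.\tag{24}$$

*Stability.* Since $a_\pm=\mp a+O(\beta)$, Eq. (23) gives
$$g_+=\tau g+O(\beta)>0,\qquad g_-=(2-\tau)g+O(\beta)>0 .$$
Put $y=(\sin x_+,\sin x_-)^T$ and $\mathbf 1=(1,1)^T$. The Jacobian of (13) is
$$\begin{pmatrix}-T&V\\U^T&c'\end{pmatrix},\qquad c'=\tfrac12(1-s^2)c,$$
where
$$T=T_0+O(\beta),\qquad T_0=\begin{pmatrix}\tau g&a\\-a&(2-\tau)g\end{pmatrix},$$
$$U=\tfrac14(1-s^2)\varepsilon\,\big(y+O(\beta)\big),\qquad V=\tilde s\,\mathbf 1-k\varepsilon y,\qquad\tilde s=\sigma s-\frac{\delta(1-s^2)}{2s}.$$
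By (21), $\tilde s=(1+o(1))s$ and $k\varepsilon=o(s)$.

Let $\operatorname{adj}$ denote the adjugate. From (23),
$$y^T\operatorname{adj}(T_0)\mathbf 1=G\sin2\chi,\qquad y^T\operatorname{adj}(T_0)\,y=O(g).$$
In the second expression, the terms containing $a$ cancel. It follows that
$$-U^T\operatorname{adj}(T)V=\tfrac14(1-s^2)\varepsilon s\,\big[-G\sin2\chi+o(g)\big]\asymp gk^{-3/2}.$$

The characteristic polynomial is $\lambda^3+P_1\lambda^2+P_2\lambda+P_3$, with
$$\begin{aligned}P_1&=\operatorname{tr}T-c'\asymp g,\\P_2&=\det T-c'\operatorname{tr}T-U^TV\asymp k^{-1},\\P_3&=-c'\det T-U^T\operatorname{adj}(T)V\asymp gk^{-3/2}.\end{aligned}$$
Here we used $\det T\asymp k^{-1}$, $U^TV=O(k^{-3/2})$ and $c/k=o(gk^{-3/2})$. The last estimate follows from $s_0^2\gg k^{-1/2}$.

For large $k$, all three coefficients are positive and $P_1P_2>P_3$. The Routh–Hurwitz criterion and Sec. III C now give a stable chimera.

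Letting $\tau\to0$ in (24) proves the upper bound in (4). The argument applies along every admissible sequence, so it also gives $\varepsilon_c\le2\varepsilon_*\le C\Phi$ for all large $k$ and $k^{-2}\le c\le k^{-5/4}$. Together with Sec. V A, this completes the proof of Theorem 1. ∎

## VI. Validity of the reduced model

At $D=0$ and $r_{\rm slow}=1$, the reduced $k:1$ equations of Ref. [2] are the planar system of Sec. III D with $r=1$. The correspondence is $r_{\rm fast}=s$ and $\phi=x-\alpha$. The same system describes one-cluster states of the original model.

**Theorem 2.** *Let $k\ge2$ and $\pi/3\le\alpha<\pi/2$. A linearly stable equilibrium of this planar system with $0<s<1$ requires*
$$(1+k^{-1/2})\varepsilon+2\varepsilon^2\ge(1-1/k)\sigma.\tag{25}$$
*In particular, it requires $\varepsilon>1/5$.*

*Proof.* The trace $c-g$ is negative, so (9) gives $ks^2(1+2|\delta|)>1$. Since $s|\delta|\le\varepsilon$, we get $\delta^2\le k\varepsilon^2(1+2|\delta|)$. Hence $|\delta|\le2k\varepsilon^2+\sqrt k\,\varepsilon$. Equation (8) with $r=1$ gives $k\sigma\le k\varepsilon+\sigma+|\delta|$, which proves (25). For $\varepsilon\le1/5$, the left side of (25) is below $0.422$, whereas the right side exceeds $0.433$. ∎

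The difference is visible at parameters used in [2]. Take $k=11$ and $\alpha=\pi/2-0.05$. Then (25) requires $\varepsilon>0.42$, that is, $A<0.41$.

In the original model, take two clusters with $\gamma=5\pi/11$, $d=-(c/\sigma)\cot\gamma$ and $\delta=0.15$. Equations (8), (9) and (14) give
$$s^2\approx0.347,\qquad g\approx0.247,\qquad c+r\approx0.192,\qquad\Delta\approx0.027 .$$
By (15), this chimera is stable. Its coupling is $\varepsilon=s\rho\approx0.093$, that is, $A\approx0.83$.

The original model also has stable chimeras with evenly spaced clusters. Take equal clusters whose number exceeds one and divides $k$. Then $r=0$ and the resonant phase is common. With $\delta=2$, Eqs. (8) and (9) give
$$s^2=\frac{\sigma+2}{2k(2-4c^2-2c^2\sigma)-\sigma-2},\qquad\varepsilon=s\sqrt{4+c^2}.\tag{26}$$
Whenever $0<s^2<1$, we have $ks^2\ge(\sigma+2)/4$, and hence $g>c$. Moreover,
$$\Delta\ge ks^2(4-9c^2+2c^4-8c^2\sigma)-2\sigma s^2+2(1-s^2).$$
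The first parenthesis is positive for $c\le1/2$. These states are therefore stable for all large $k$, with $\varepsilon=O(k^{-1/2})$.

At $\alpha=\pi/2-0.05$, the parenthesis exceeds $3.9$, and $0<s^2<0.61$ for every $k\ge2$. At this phase lag, stable $k$-clustered chimeras thus exist for every $k\ge2$ without modifying the slow coupling.

## VII. General time-dependent case

Theorem 1 concerns stationary states. For breathing or chaotic states we have a weaker bound, which depends on $N$. The proof combines Rantzer's density method [10] with the product of pairwise distances used by Watanabe and Strogatz [11].

**Theorem 3.** *Let $N\ge2$. If $(2N-1)k\varepsilon^2<c^2$, then $|z(t)|\to1$ for almost every initial condition of (1)–(2) with $|z|<1$.*

*Proof.* Equation (2) gives $\dot s\ge(1-s^2)(cs-\varepsilon)/2$ for $s=|z|>0$. Thus $s\to1$ once $s>\varepsilon/c$. It suffices to show that the compact, forward invariant set $X$ of initial conditions with $s(t)\le\varepsilon/c$ for all $t\ge0$ is null.

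For $0<\zeta<1/N$, consider the density
$$W=(1-|z|^2)^{-2}\prod_{j<l}|e^{i\theta_j}-e^{i\theta_l}|^{-2\zeta}.$$
It is integrable on $X$. Indeed, the product is the geometric mean, over all orderings $\pi$ of the oscillators, of $\prod_{j<N}|e^{i\theta_{\pi(j)}}-e^{i\theta_{\pi(j+1)}}|^{-N\zeta}$. Each of these functions is integrable, and the geometric mean is at most the arithmetic mean.

Away from the invariant null set where two phases coincide, the flow expands this weighted volume at the rate $\operatorname{div}+\frac d{dt}\log W$. There are three contributions.

- The variable $z$ contributes exactly $c$.
- The first harmonic in (1) contributes $c-[N-\zeta N(N-1)]c|Z_1|^2$. Here we use the identity $\cot\frac{\theta-\theta'}2\,[f(\theta)-f(\theta')]=f'(\theta)+f'(\theta')$, valid for a first harmonic $f$.
- The $k$th harmonic contributes at least $-[N+\zeta N(N-1)]k\varepsilon s$, because $|\sin k\vartheta|\le k|\sin\vartheta|$.

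As $\zeta\uparrow1/N$, the resulting lower bound on $X$ tends to $c-(2N-1)k\varepsilon^2/c>0$. For $\zeta$ near $1/N$, the weighted volume of $X$ therefore grows exponentially under the flow. Since this volume is finite and $X$ is mapped into itself, it must be zero. ∎

For fixed $\alpha$ and fixed even $N\ge4$, the states (26) with two clusters exist for all large even $k$ at $\varepsilon=O(k^{-1/2})$. The exponent of $k$ in Theorem 3 is therefore optimal.

## VIII. Conclusion

We determined the weakest coupling that supports a stable stationary clustered chimera in (1)–(2), for large $k$ and $k^{-2}\le\cos\alpha\le1/2$. With $c=\cos\alpha$, the threshold has three regimes.

| Range of $c$ | Order of $\varepsilon_c$ |
|---|---|
| $k^{-2}\le c\le k^{-3/2}$ | $k^{-3/2}$, with asymptotic constant $1$ |
| $k^{-3/2}\le c\le k^{-1/2}$ | $c^{1/2}k^{-3/4}$ |
| $k^{-1/2}\le c\le1/2$ | $c\,k^{-1/2}$ |

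The reduced model requires $\varepsilon>1/5$ in all three regimes. It cannot distinguish slow phases that differ by $2\pi/k$, and so it loses the freedom that restores resonance.

The constructed states are hyperbolic modulo rotation. For fixed $k$ and $N$, they persist under a small Lorentzian width in the fast population and small changes of the slow frequencies. The lower bounds are proved only for $D=0$, and we have not estimated basins of attraction. It remains open whether breathing chimeras of large populations can be stable below the stationary threshold.
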